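# Weak Localization Determines the S-Matrix Ensemble of a Reciprocal Cavity with Random Terminations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary lossless, time-reversal invariant cavity with $M$ single-mode ports. Two leads are formed from $N$ randomly chosen ports each, and the other ports are closed with independent uniform phases. For $1\ll N\ll M$ we prove that the weak-localization correction $\langle T\rangle-N/2$ is asymptotically at most $-1/4$. Among cavities for which this correction stays bounded, $\mathrm{var}(T)$ is asymptotically at least $1/8$. These are the values of the circular orthogonal ensemble (COE). Either bound is attained, for some such $N$, if and only if the $S$ matrix of every fixed number of typically placed open ports converges to the COE. The eigenphases of the closed cavity then have Wigner–Dyson statistics. Nothing further is assumed about the interior of the cavity.

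---

The random-matrix description of a chaotic cavity rests on a hypothesis: as the energy or the shape varies, the $S$ matrix samples one of Dyson's circular ensembles [1]. Baranger and Mello [2], and independently Jalabert, Pichard and Beenakker [3], worked out what this means for transport. With many modes and no magnetic field, the mean transmission lies $1/4$ below its classical value and the variance is $1/8$. With few modes the hypothesis gives the entire non-Gaussian distribution of the conductance.

Later work has sought to justify the hypothesis. Brouwer derived it from a random Hamiltonian [4], and semiclassical sums over pairs of paths reproduce the weak-localization correction [5]. For quantum graphs [6], where an energy average is an average over phases, random-matrix behavior is expected when the classical dynamics mixes rapidly [7]. It has been derived by supersymmetric methods at the physical level of rigor [8,9], and mesoscopic spectral variances have been established for ensembles of random graphs [10]. All of this work starts from an assumption on the interior of the system and obtains the universal numbers as consequences.

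Here we argue in the opposite direction. For cavities with randomly terminated ports, we show that the numbers $-1/4$ and $1/8$ solve extremal problems over all interiors, and that every extremal sequence of cavities obeys the full hypothesis. We know of no earlier bound or converse of this kind.

A lossless cavity with $M$ ports and time-reversal symmetry is described by a symmetric unitary $M\times M$ matrix $\Sigma$. It may be fixed or drawn from any ensemble. Port $a$ continues into a channel with one-way phase $\theta_a$. The $\theta_a$ are uniform on $[0,2\pi)$ and independent of each other and of $\Sigma$. Put $\Delta=\mathrm{diag}(e^{i\theta_a})$ and $U=\Delta\Sigma\Delta$. We leave an ordered set $A$ of $n$ ports open and close the remaining set $B$ with stoppers. The resulting symmetric unitary matrix is

$$S_A=U_{AA}+U_{AB}(1-U_{BB})^{-1}U_{BA}.\tag{1}$$

Averaging over $\theta$ means moving the stoppers. If $\Sigma$ does not depend on energy and the channel lengths are rationally independent, it is also the wave-number average for a single structure.

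For $n=2N$, the first $N$ open ports form the left lead and the others the right lead. The conductance in units of $e^2/h$ is $T=\sum_{a\le N<b}|(S_A)_{ab}|^2$. The symbols $\langle\cdot\rangle$ and $\mathrm{var}$ refer to $\Sigma$, $\theta$ and a uniformly chosen $A$. For the COE [2],

$$\langle T\rangle-\frac N2=-\frac{N}{4N+2},\qquad \mathrm{var}(T)=\frac{N(N+1)^2}{(2N+1)^2(2N+3)}.\tag{2}$$

Consider any sequence of cavities with $M\to\infty$. We say that it satisfies the *ergodic hypothesis* if, for every fixed $n$ and every continuous $f$,

$$\Big\langle\Big|\,\mathbb E_\theta f(S_A)-\int f\,d\mu_{\rm COE}\Big|\Big\rangle\to0.\tag{3}$$

Thus the phase average alone must produce the COE, for most positions of the leads. We call $N=N(M)$ *admissible* if $N\to\infty$ and $N/M\to0$.

**Theorem 1.** *For every sequence of cavities and every admissible $N$,*

$$\limsup\,\big(\langle T\rangle-N/2\big)\le-1/4.\tag{4}$$

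*If $\langle T\rangle-N/2$ is bounded, then also*

$$\liminf\,\mathrm{var}(T)\ge1/8.\tag{5}$$

**Theorem 2.** *For every sequence of cavities the following are equivalent.*

*(a) The ergodic hypothesis holds.*

*(b) For some admissible $N$, $\langle T\rangle-N/2\to-1/4$.*

*(c) For some admissible $N$, $\langle T\rangle-N/2$ is bounded and $\mathrm{var}(T)\to1/8$.*

*When they hold, the eigenphases of $U$ in $(-\pi,\pi]$, multiplied by $M/2\pi$, converge in law to the point process $\mathrm{Sine}_1$, the local limit of the COE* [11].

Several remarks are in order. (1) *One mean value in the many-mode regime fixes the whole distribution of $S$ in the few-mode regime.* For example, (b) implies the single-mode law $w(T)=1/(2\sqrt T)$ of Ref. [2]. (2) Since the sequence is arbitrary, the error in (4) is uniform over all cavities. (3) Baranger and Mello drew attention to the agreement between $S$-matrix and Hamiltonian random-matrix theories. Reference [4] passes from the spectrum to transport, and Theorem 2 passes from transport to the spectrum. (4) The restrictions are needed. A circulator, for which $\Sigma$ is a cyclic permutation and is not symmetric, has $\langle T\rangle-N/2\to+1/4$. So does a symmetric $\Sigma$ with zero diagonal if $2N=M$. The choice $\Sigma=1$ gives $T=0$, so (5) needs a condition on the mean.

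The proof closes the ports one at a time. This expresses the excess reflection as a sum of positive contributions from closed loops. Loops through four ports give the sharp bounds, much as four-cycles single out quasi-random graphs [12]. In the case of equality, we then show that $S_A$ becomes invariant under real rotations of the open ports. Together with the phases, these rotations generate the symmetry group of the COE. The closing map is the one used by Neretin for Haar measure [13]. The martingale estimates are in the spirit of the resolvent and eigenvector flows of Refs. [14,15], though we use no result from them.

Throughout, $\|\cdot\|_p$ is a Schatten norm, $\|\cdot\|_{\ell^p}$ is an entrywise norm, and $C$ is a constant that may change from line to line. For a matrix $S$ we write $Q_{ab}=|S_{ab}|^2$ and $h=\|Q\|_2^2$.

Closing port $c$ of an $m\times m$ symmetric unitary matrix $S$, with round-trip phase $z=e^{2i\theta_c}$, gives

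$$S'_{ab}=S_{ab}+\zeta\,S_{ac}S_{cb}\quad(a,b\ne c),\qquad \zeta=\frac{z}{1-zS_{cc}}.\tag{6}$$

If $|S_{cc}|=1$, the second term vanishes. Otherwise $\mathbb E\zeta^j=0$ for $j\ge1$, and $\mathbb E|\zeta|^2=1/(1-Q_{cc})$. In every case $\mathbb P(|\zeta|>y)\le C/y$, and $|\zeta|\le2$ if $|S_{cc}|\le1/2$.

Label the ports in random order and close them from $M$ downward. This gives matrices $S^{(m)}$, with $S^{(M)}=\Sigma$ and $S_A=\Delta_AS^{(n)}\Delta_A$ for $A=(1,\dots,n)$. At each step the port to be closed is uniform among those still open.

One estimate on interference terms will be used twice. Let $S$ be symmetric with norm at most one. Define vectors $v_{ab}(c)=S_{bc}\bar S_{ac}$ and the matrix $W=\sum_{ab}Q_{ab}v_{ab}v_{ab}^\dagger$. The sum $\sum_{ab}v_{ab}v_{ab}^\dagger$ is the entrywise product of $S^\dagger S$ with its complex conjugate, so it is at most $1$. The matrix with columns $v_{ab}$ is therefore a contraction, and

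$$\|W\|_2^2\le\sum_{ab}Q_{ab}^2\|v_{ab}\|^2=\sum_{ab}Q_{ab}^2\,(Q^2)_{ab}=:\xi.\tag{7}$$

We now prove Theorem 1, with $n=2N$. The amplitudes of loops through one to four ports are

$$\begin{gathered}F_1=S_{11},\qquad F_2=S_{12}^2,\qquad F_3=2S_{12}S_{23}S_{31},\\ F_4=2\,(S_{12}S_{23}S_{34}S_{41}+S_{12}S_{24}S_{43}S_{31}+S_{13}S_{32}S_{24}S_{41}).\end{gathered}\tag{8}$$

The factors of $2$ come from time reversal. If port $p+1$ is closed, then $F_p(S')=F_p(S)+zF_{p+1}(S)+O(z^2)$ is analytic in $z$. Put $u_p(m)=\langle|F_p(S^{(m)})|^2\rangle$. Parseval's identity and the symmetry under relabeling give

$$u_p(m-1)-u_p(m)\ge u_{p+1}(m),\qquad p=1,2,3.\tag{9}$$

The quantities $u_1$ and $u_2$ control the conductance. Unitarity gives

$$\langle T\rangle-\frac N2=\frac{n}{4(n-1)}\,\big[1-n\,u_1(n)\big].\tag{10}$$

For the variance, write $T=(n-\sigma^TQ\sigma)/4$, where $\sigma$ is a uniformly random vector of $N$ signs $+1$ and $N$ signs $-1$. Decompose the off-diagonal part of $Q$ orthogonally as $Q^0_{ab}+y_a+y_b$, where $Q^0$ has zero diagonal and zero row sums. The part $y_a+y_b$ contributes a constant to $\sigma^TQ\sigma$. Its row sums are $1-Q_{aa}$, so its squared norm is at most $n/(n-1)+2\,\mathrm{Tr}\,Q/(n-2)$. Moreover,

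$$\mathrm{var}_\sigma(\sigma^TQ^0\sigma)=2\|Q^0\|_2^2\Big[1+\frac2{n-1}+\frac3{(n-1)(n-3)}\Big].$$

Hence, when $nu_1(n)$ is bounded,

$$\mathrm{var}(T)\ge\tfrac18\big[n(n-1)u_2(n)-1\big]-o(1).\tag{11}$$

All our claims can be checked along subsequences, and (4) is immediate if $nu_1(n)\to\infty$. We may thus assume that $nu_1(n)$ has a finite limit and that $n^2u_2(n)$ has a limit in $[0,\infty]$. Fix $x>1$ and put $m=\lfloor xn\rfloor$. By (9), $(m-n)u_2(m)\le u_1(n)$, so $\langle h(S^{(m)})\rangle$ is bounded. By Helly's theorem we may also assume that $n^2u_2(\lfloor xn\rfloor)$ converges to a limit $\bar w(x)$ for every $x>1$.

A few ports may have large amplitudes, and we must set them aside. For $0<t\le1/10$, let $D_t$ be the set of ports $a$ with $\max_b|S_{ab}|\le t$. At most $h/t^4$ ports lie outside $D_t$. Let $u_{p,t}(m)$ be the average of $|F_p(S^{(m)})|^2$ times the indicator that $1,\dots,p\in D_t$, and set

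$$w_p(x)=\lim_{t\downarrow0}\ \liminf_{n\to\infty}\ n^p\,u_{p,t}(\lfloor xn\rfloor).$$

The limit in $t$ is decreasing, and $\bar w\ge w_2$.

Let $Q_t$ be the restriction of $Q$ to $D_t$. The sum of $|F_4|^2$ over all quadruples in $D_t$, with repetitions allowed, equals $12\,\mathrm{Tr}\,Q_t^4+24\,\mathrm{Tr}(Q_tW)$. Here $W$ is formed from the restriction of $S$ to $D_t$. For this restriction $\xi\le t^2h$, so (7) gives $|\mathrm{Tr}(Q_tW)|\le th$. The quadruples with a repeated port contribute at most

$$C\sum_a\big[(Q_t^2)_{aa}^2+(Q_t)_{aa}(Q_t^3)_{aa}\big]\le Ct^2h.$$

Consequently

$$\sum_{\text{distinct ports in }D_t}|F_4|^2\ \ge\ 12\,\mathrm{Tr}\,Q_t^4-Cth.\tag{12}$$

The matrix $Q$ is symmetric and stochastic. Testing $Q_t$ on the constant vector shows that it has an eigenvalue at least $1-(m-|D_t|)/|D_t|$, which tends to $1$ in probability. Therefore

$$w_4(x)\ge12/x^4.\tag{13}$$

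Next we show that (9) survives the restriction to $D_t$, in the form

$$w_p(x)\ge\int_x^\infty w_{p+1}(y)\,dy,\qquad p=2,3.\tag{14}$$

For $s\le1/10$, let $\varphi_s(F)$ equal $|F|^2$ if $|F|\le s$, and $2s|F|-s^2$ otherwise. This function is convex, so closing a port never decreases the conditional mean of $\varphi_s(F_p)$. If the $p+1$ ports involved lie in $D_s$, then $|F_p(S')|\le s$ for all $z$, and the increase is at least $|F_{p+1}|^2$. Summing over the steps and using Fatou's lemma and $M/n\to\infty$, we obtain

$$\liminf\ n^p\big\langle\varphi_s(F_p(S^{(m)}))\big\rangle\ge\int_x^\infty w_{p+1}.$$

The sum of $\varphi_s(F_p)$ over the tuples containing a given port $a$ is at most $Cs^{1/3}$. For $p=2$ this follows from $\varphi_s(S_{ab}^2)\le2sQ_{ab}$. For $p=3$, the triples $(a,b,c)$ with $\min(Q_{ab},Q_{ac})\le s^{1/3}$ contribute at most $8s^{1/3}$. There are at most $s^{-2/3}$ other triples, and each contributes at most $4s$. Hence

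$$n^pu_{p,t}(m)\ge n^p\langle\varphi_s(F_p)\rangle-Cs^{1/3}t^{-4}\langle h\rangle .$$

Letting $n\to\infty$, then $s\to0$, and then $t\to0$ proves (14).

It follows that $w_3\ge4/x^3$ and $w_2\ge2/x^2$. Summing (9) now gives

$$\lim nu_1(n)\ge\int_1^\infty\bar w\ge2,\qquad \lim n^2u_2(n)\ge\bar w(x)+\int_1^xw_3\ge2.\tag{15}$$

With (10) and (11), this proves Theorem 1. ∎

We turn to Theorem 2. That (a) implies (b) and (c) follows from (2), by letting $N$ grow slowly enough. For the converse, define for a symmetric unitary matrix

$$V=V_1+V_2,\qquad V_1=\sum_{ab}Q_{ab}^3,\qquad V_2=\mathrm{Tr}\,Q^4-1=\mathrm{Tr}\,P^4,\tag{16}$$

where $P=Q-J/m$ and $J$ is the matrix of ones. We will prove the following sufficient condition, which is of the kind anticipated in Refs. [7–9].

**Proposition.** *A sequence of nonrandom cavities with $V(\Sigma)\to0$ satisfies the ergodic hypothesis.*

Let us first deduce (a) from it. Under (b) or (c), one of the chains in (15) consists of equalities. In either case, for almost every $x>1$,

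$$\bar w(x)=w_2(x)=2/x^2,\qquad w_4(x)=12/x^4.$$

Fix such an $x$ and let $S=S^{(\lfloor xn\rfloor)}$. The equality $\bar w=w_2$ says that $n^2(u_2-u_{2,t})\to0$ for each $t$. So the largest off-diagonal amplitude $\Lambda$ of $S$ tends to zero in probability.

For fixed $t$, close all ports outside $D_t$ and call the result $\tilde S$. The number of these ports is tight, that is, bounded in probability. Their block of $S$ is diagonal up to $o(1)$. Thus $\tilde S$ differs from the restriction of $S$ to $D_t$ by a tight number of terms $\zeta_{cd}S_{ac}S_{db}$, with tight coefficients $\zeta_{cd}$. Each matrix $(S_{ac}S_{db})_{a,b\in D_t}$ has $\ell^4$ norm at most $\Lambda$. Since $\|S\|_{\ell^4}^4=h$ is tight, $\|\tilde Q-Q_t\|_2\to0$ in probability.

By (12) and the equality for $w_4$, we can pass to a subsequence and let $t\to0$ slowly so that $\langle\mathrm{Tr}\,Q_t^4\rangle\le1+o(1)$. We also know that $\mathrm{Tr}\,Q_t^4\ge1-o(1)$ in probability. Hence $V_2(\tilde S)\to0$ in probability, and likewise $V_1(\tilde S)\le\|\tilde Q\|_2^2\max\tilde Q_{ab}\to0$.

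A fixed number of leads lies in $D_t$ with probability tending to one, and is then uniformly placed there. Apply the Proposition to $\tilde S$, conditionally on $\Sigma$ and on everything closed so far. Removing the conditioning can only decrease the left side of (3). Every subsequence therefore has a further subsequence satisfying (3), which gives (a).

To prove the Proposition, we first show that a small value of $V$ improves as ports are closed. Expectations in the next two lemmas are over the phase and over a uniformly chosen port $c$. We write $\lambda=\max Q_{ab}$ and note that $\lambda\le V^{1/3}$ and $\|P\|\le V^{1/4}$.

**Lemma 1.** *There are absolute constants $\delta,\kappa\in(0,1)$ and $C$ such that $V(S)\le\delta$ implies*

$$\mathbb E\,V(S')\le(1-\kappa/m)\,V(S)+C/m^2.\tag{17}$$

*Proof.* Take $\delta$ small enough that $|\zeta|\le2$. Since $\mathbb E\zeta=0$, we have $\mathbb E|x+\zeta y|^6\le|x|^6+C(|x|^4|y|^2+|y|^6)$. Deleting row and column $c$ removes at least $V_1$ after summation over $c$. Thus

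$$m\,\mathbb E[V_1(S')-V_1]\le-V_1+C(\xi+V^2).$$

For $V_2$, let $p=Pe_c$ and $(K_c)_{ab}=S_{ac}\bar S_{ab}S_{bc}$. For a small constant $\eta$, put

$$E_c=-\eta\,(e_cp^T+pe_c^T)+|\zeta|^2pp^T+2\,\mathrm{Re}(\zeta K_c).$$

The matrices $Q'$ and $P+E_c$ have the same compression to the vectors with zero sum and zero $c$th coordinate. Compression decreases Schatten norms, so

$$V_2(S')\le\mathrm{Tr}(P+E_c)^4\le V_2+4\,\mathrm{Tr}\,P^3E_c+C\big(\|PE_c\|_2^2+\|E_c\|_4^4\big).$$

After averaging over $z$ and summing over $c$, the linear term is at most $-8\eta V_2+CV^{5/4}$. We have $\sum_c\|p\|^4\le\sum_c\|Pp\|^2=V_2$ and $\|p\|^2\le V^{1/2}$. So the first two terms of $E_c$ contribute at most $C\eta^2V_2+CV^{3/2}$ to the remainder.

For the third term, column $b$ of $K_c$ is $S_{bc}v_{bc}$, and (7) gives

$$\sum_c\|PK_c\|_2^2=\mathrm{Tr}\,P^2W\le(V\xi)^{1/2}.$$

Next apply $\mathrm{Tr}(XY)^2\le\mathrm{Tr}\,X^2Y^2$ to the Hermitian matrices $X=\mathrm{diag}(Q_{ac})_a$ and $Y=\bar SXS$. This yields

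$$\sum_c\|K_c\|_4^4\le\sum_{abc}Q_{ac}^2Q_{ab}Q_{bc}^2\le\sum_{ac}Q_{ac}^4\le V^{4/3}.$$

Finally, $Q^2=J/m+P^2$ and $h\le(mV_1)^{1/2}$ give $\xi\le(V/m)^{1/2}+V^{7/6}$. Altogether,

$$m\,\mathbb E[V(S')-V]\le-V_1-(8\eta-C\eta^2)V_2+C\big(V^{13/12}+V^{1/2}m^{-1/2}+V^{3/4}m^{-1/4}\big).$$

Choose $\eta$ small, then $\delta$ small, and use Young's inequality on the last two terms. ∎

Start from a matrix $\Sigma$ of size $M_0$ with $V(\Sigma)\to0$, and stop the closing if $V$ exceeds $\delta$. By (17) and optional stopping, the probability of stopping by size $m$ is at most $(V(\Sigma)+C/m)/\delta$. Iterating (17), the expectation of $V(S^{(m)})$ on the complementary event is at most $C(m/M_0)^\kappa+C/m$. So $mV(S^{(m)})$ is tight at $m=\lfloor M_0^{\kappa/2}\rfloor$. By conditioning as before, it suffices to prove the Proposition when $V(\Sigma)=O(1/M)$, and we assume this from now on.

For $0<\epsilon\le1/100$, call an $m\times m$ matrix *$\epsilon$-regular* if $V\le\min(\delta,m^{-1+\epsilon})$. While this holds, the mean increase of $m^{1-\epsilon}V$ in one step is at most $Cm^{-1-\epsilon}$. Optional stopping gives, for large $m_1$,

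$$\mathbb P\big(S^{(m)}\text{ is }\epsilon\text{-regular for all }m\ge m_1\big)\ge1-C_\epsilon\,m_1^{-\epsilon}.\tag{18}$$

We next follow waves emitted inside the cavity. The map $x\mapsto S\bar x$ is an antiunitary involution. Its fixed space $H$ is a real Hilbert space of dimension $m$ whose complexification is $\mathbb C^m$. We write its inner product as $(x,y)$. Closing port $c$ replaces $x$ by

$$(Rx)_a=x_a+\zeta S_{ac}x_c,\qquad a\ne c.$$

Put $r=S_{cc}$ and $s=(S_{ac})_{a\ne c}$. Then $S'\bar s=s\,(z-\bar r)/(1-zr)$ and $|1+\zeta r|=|\zeta|$. For $x\in H$ we also have $\sum_{a\ne c}s_a\bar x_a=x_c-r\bar x_c$. Substitution shows that $R$ maps $H$ into the space $H'$ of $S'$, and that

$$(Rx,Ry)=(x,y)+\zeta x_cy_c+\bar\zeta\,\bar x_c\bar y_c.\tag{19}$$

We need a norm on $H^{\otimes k}$ that grows slowly under $R^{\otimes k}$. A *diagram* $\mathfrak p$ divides the legs $1,\dots,k$ into contracted pairs and blocks, and assigns a sign $\sigma_i$ to each leg in a block. Writing $x^+=x$ and $x^-=\bar x$, define a real-linear map into arrays with one port index for each block:

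$$L_{\mathfrak p}(x_1\otimes\cdots\otimes x_k)=\Big(\prod_{\text{pairs }\{i,i'\}}(x_i,x_{i'})\prod_{\text{blocks }\beta}\ \prod_{i\in\beta}(x_i)_{a_\beta}^{\sigma_i}\Big)_{(a_\beta)}.$$

Let $j$ be the number of contracted pairs and let $d=\sum_\beta(|\beta|-1)$. With $\alpha=1/3-2\epsilon$, put

$$\Phi(Z)=\sum_{\mathfrak p}\omega_{\mathfrak p}\|L_{\mathfrak p}Z\|_{\ell^2}^2,\qquad\omega_{\mathfrak p}=m^{\alpha d-\gamma j}.\tag{20}$$

The diagram consisting of singletons shows that $\Phi(Z)\ge\|Z\|^2$.

**Lemma 2.** *Let $S$ be $\epsilon$-regular. Take $\gamma=4\epsilon$; if $k=2$, one may also take $\gamma=0$. Then for every $Z\in H^{\otimes k}$,*

$$\mathbb E\,\Phi(R^{\otimes k}Z)\le\big(1+\gamma k/m+C_k\,m^{-1-\epsilon/2}\big)\,\Phi(Z).\tag{21}$$

*Proof.* Replacing $m$ by $m-1$ in the weights costs at most a factor $1+\gamma k/m+C_k/m^2$. We therefore keep the weights fixed and treat one diagram $\mathfrak p$.

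Regard $Y=L_{\mathfrak p}Z$ as a tensor with one slot for each block. The slot of a singleton is $H\otimes\mathbb C$. On it define $\pi_c$ and $b_c$ by

$$(x,\pi_cy)=\mathrm{Re}(\bar x_cy_c),\qquad(x,b_cy)=2\,\mathrm{Re}(\zeta x_cy_c),\qquad x,y\in H.$$

The slot of a larger block is $\mathbb C^m$. There $\pi_c$ is the $c$th coordinate projection, and $b_c=-\pi_c$. In both cases $\sum_c\pi_c=1$, $-4\pi_c\le b_c\le4\pi_c$, and $\mathbb E_zb_c\le0$. Let $\Gamma_c$ be the tensor product of the operators $1+b_c$ over the slots.

Expand $Rx$ on each leg of a larger block, and use (19) on the contracted pairs and the singletons. This gives

$$\|L_{\mathfrak p}R^{\otimes k}Z\|^2=\big(Y+Y_c,\ \Gamma_c(Y+Y_c)\big),\qquad Y_c=\sum_I\zeta_I\,Y_{I,c}.$$

Here $I$ specifies a nonempty collection of *hits*. A hit on a leg of a larger block replaces $x_a^\pm$ by $(\zeta S_{ac}x_c)^\pm$. A hit on a pair replaces $(x,y)$ by $(\zeta x_cy_c)^\pm$. The monomial $\zeta_I$ collects the factors $\zeta$ and $\bar\zeta$, and its mean vanishes unless both occur.

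We have $\|\Gamma_c\|\le C$ and $\sum_c\|(\Gamma_c-1)Y\|^2\le C\|Y\|^2$. By the Cauchy–Schwarz inequality, (21) follows once each of

$$\sum_c\mathbb E_z\big(Y,(\Gamma_c-1)Y\big),\qquad\sum_c\|Y_{I,c}\|^2,\qquad\Big\|\sum_c(\mathbb E_z\zeta_I)\,Y_{I,c}\Big\|^2\tag{22}$$

is bounded above by $Cm^{-\epsilon}\Phi(Z)/\omega_{\mathfrak p}$.

For the first quantity, expand the tensor product. Terms with one factor $b_c$ have nonpositive mean. Any other term is at most $C(Y,\pi_c\otimes\pi_c\,Y)$, where the projections act on two of its slots. The sum over $c$ of this quadratic form is an average of $\|L_{\mathfrak q}Z\|^2$ over diagrams $\mathfrak q$ that merge those two blocks. They have $\omega_{\mathfrak q}=m^\alpha\omega_{\mathfrak p}$, which suffices.

For the other two quantities, suppose that $I$ hits some but not all legs of $u$ blocks, all legs of $v$ blocks, and $w$ pairs. Form a diagram $\mathfrak q$ by gathering all hit legs, including those of the hit pairs, into one new block with index $c$. Put $f=L_{\mathfrak q}Z$. Since $d$ increases by $2w+v-1$ and $j$ decreases by $w$,

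$$\omega_{\mathfrak p}\|f\|^2\le m^{-\alpha(2w+v-1)-\gamma w}\,\Phi(Z).\tag{23}$$

The array $Y_{I,c}$ is $f$, evaluated at $c$, times one factor $S_{ac}^\pm$ for each hit leg of a block with index $a$. The indices of the $u$ partly hit blocks occur in $f$, and those of the $v$ fully hit blocks do not. Using $Q_{ac}\le\lambda$ and $\sum_aQ_{ac}^2\le\lambda$, we find

$$\sum_c\|Y_{I,c}\|^2\le\lambda^{u+v}\|f\|^2.$$

Regularity gives $\lambda\le m^{-\alpha-\epsilon}$. Since $u+v+w\ge1$, (23) yields the bound for the second quantity.

For the third quantity we may assume that there are at least two hits. If $u=v=0$, then $w\ge2$ and the quantity is at most $Cm\|f\|^2$. This suffices, because $1-3\alpha-2\gamma=-2\epsilon$. This case does not occur for $k=2$, and it is the only one that needs $\gamma>0$.

If $u+v\ge1$, apply the Cauchy–Schwarz inequality in $c$, using $\sum_cQ_{ac}=1$ for one hit block. Choose a partly hit block if there is one. Summing over the block indices then bounds the quantity by $C\lambda^{u+v-1}\|f\|^2$. By (23) this suffices if $u+v\ge2$ or $w\ge1$.

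There remains the case in which all hits lie in one block. If that block is partly hit, or is fully hit and has at least three legs, an unused factor $|S_{ac}|$ improves the bound to $C\lambda\|f\|^2$. This again suffices. Otherwise the block consists of two legs of opposite sign, both hit. The sum is then $Q\,\mathrm{diag}\big(1/(1-Q_{cc})\big)$ acting on that slot of $Y$. Since $Q=P+J/m$, its squared norm is at most

$$C(\lambda^2+\|P\|^2)\|Y\|^2+Cm^{-1}\|L_{\mathfrak r}Z\|^2,$$

where $\mathfrak r$ turns the block into a contracted pair. As $\omega_{\mathfrak p}=m^{\alpha+\gamma}\omega_{\mathfrak r}$, this too has the required size. ∎

We can now prove the Proposition. Fix $n$ and let $\ell=\lfloor M^{1/12}\rfloor$. Group the first $n\ell$ ports to be closed into $n$-tuples $A_1,\dots,A_\ell$. Each tuple is a uniformly chosen set of leads. Let $D$ be their union and $B$ its complement, of size $M'=M-n\ell$. Define

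$$X=\Sigma_{BD}\Delta_D(1-U_{DD})^{-1},$$

and write $x_{l,i}$ for the column belonging to the $i$th port of $A_l$. The block form of $U\bar U=1$ gives

$$S_B\,\bar U_{BD}=U_{BD}(1-U_{DD})^{-1}(1-\bar U_{DD}).$$

Hence these columns lie in the space $H$ of $S^{(M')}$.

The entries of $\Sigma$ are $O(M^{-1/6})$, so $U_{DD}$ has norm $O(M^{-1/12})$ on both $\ell^1$ and $\ell^2$. Also, for $\Sigma$, we have $(Q^2)_{aa}\le1/M+V^{1/2}$. Every column $x$ of $X$ therefore satisfies the last two estimates in

$$X^\dagger X=1+O(M^{-1/12}),\qquad\|x\|_{\ell^\infty}^2=O(M^{-1/3}),\qquad\|x\|_{\ell^4}^4=O(M^{-1/2}).\tag{24}$$

Let $\mathbf z$ be the diagonal matrix of round-trip phases of the ports still open at size $m$. Put $G_m(x,y)=x^T(\mathbf z^{-1}-S^{(m)})^{-1}y$. The matrix $(1-S_{A_l})^{-1}$ is the $A_l$ block of $(1-U)^{-1}$, and block inversion gives

$$[(1-S_{A_l})^{-1}]_{ij}=\delta_{ij}+G_{M'}(x_{l,i},x_{l,j})+O(M^{-1/12}),\tag{25}$$

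$$G_m(x,y)=\zeta x_cy_c+G_{m-1}(Rx,Ry).\tag{26}$$

Let $\mathcal R$ be the product of the maps $R$ from size $M'$ down to a fixed size $m_1$. Apply Lemma 2 with $k=2$ and $\gamma=0$ to $x_{l,i}\otimes x_{l,j}$, stopping if regularity fails. By (24), $\Phi$ starts bounded, so it stays bounded in mean. The terms $\zeta x_cy_c$ in (26) are then martingale differences with variances $O(m^{-1-\alpha})$. By (18), we may replace $G_{M'}(x_{l,i},x_{l,j})$ in (25) by $G_{m_1}(\mathcal Rx_{l,i},\mathcal Rx_{l,j})$. The error tends to zero in probability as $M\to\infty$ and then $m_1\to\infty$, uniformly in $l$.

We next show that the vectors $\mathcal Rx_{l,i}$ behave like Gaussian samples. Let $g_1,\dots,g_n$ be independent centered Gaussian vectors in the space $H$ of $S^{(M')}$, with covariance $1/M'$. Let $\mathcal I\subset\{1,\dots,\ell\}$ be any set determined by the tuples. For any $k$ and any $i_1,\dots,i_k$, consider

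$$Z=\frac1\ell\sum_{l\in\mathcal I}\big(x_{l,i_1}\otimes\cdots\otimes x_{l,i_k}-\mathbb E_g\,g_{i_1}\otimes\cdots\otimes g_{i_k}\big).\tag{27}$$

We claim that $\Phi(Z)=O(M^{-1/12})$. There are three kinds of diagram.

- If some block has size $b\ge2$, then (24) bounds its factor in the squared norm of a product tensor by $O(M^{-1/6-(b-1)/3})$. The corresponding Gaussian factor is $O(M^{1-b})$ in every moment. Both are $O(M^{-1/6})$ after weighting.
- If there are blocks and all are singletons, expand the squared norm of the empirical part as a sum over $l,l'$. Near-orthogonality gives $O(1/\ell+M^{-1/12})$. Using an independent copy of the $g_i$ gives $O(M^{-1/2})$ for the Gaussian part.
- If there are no blocks, both terms in (27) give the same product of Kronecker deltas, up to $O(M^{-1/12})$.

Take $\epsilon=1/(100k)$. While regularity holds, Lemma 2 allows the mean of $\Phi$ to grow only by a factor $CM^{4\epsilon k}=CM^{1/25}$. Thus the image of $Z$ at a large fixed size $m_2\ge m_1$ tends to zero in probability, apart from an event of probability at most $C_\epsilon m_2^{-\epsilon}$. The finitely many maps from size $m_2$ to size $m_1$ have tight norms. Since $m_2$ is arbitrary, $\mathcal R^{\otimes k}Z\to0$ in probability, for every $k$.

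In other words, the measure $\ell^{-1}\sum_{l\in\mathcal I}\delta_{(\mathcal Rx_{l,1},\dots,\mathcal Rx_{l,n})}$ has asymptotically the same moments as $|\mathcal I|/\ell$ times the Gaussian law of $(\mathcal Rg_1,\dots,\mathcal Rg_n)$. These measures live in the fixed dimension $nm_1$. The Gaussian covariance is tight, because closing a port does not increase the mean of $\|x\|^2$. Gaussian laws are determined by their moments. By compactness, the difference of the two measures therefore tends to zero in probability, uniformly on any bounded and locally equi-Lipschitz family of test functions.

The norm of $G_{m_1}$ is also tight. Indeed, the law of the unitary matrix $\mathbf zS^{(m_1)}$ is invariant under a global phase, so its eigenvalues have uniform mean density.

Let $f$ be a real Lipschitz function of $S$, let $O$ be a real orthogonal $n\times n$ matrix, and put $f_O(S)=f(S)-f(OSO^T)$. Since $\|1-S\|\le2$, the function $f$ is also Lipschitz in $(1-S)^{-1}$. Extend it in that variable to a bounded Lipschitz function on all matrices. The matrix $\delta_{ij}+G_{m_1}(\mathcal Rg_i,\mathcal Rg_j)$ is invariant in law under conjugation by $O$, because the family $(g_i)$ is rotation invariant. The preceding approximations now give

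$$\mathbb E\Big[\frac1\ell\sum_{l\in\mathcal I}f_O(S_{A_l})\Big]\to0.$$

Choose $\mathcal I=\{l:\mathbb E_\theta f_O(S_{A_l})>0\}$, and then its complement. This proves $\langle|\mathbb E_\theta f_O(S_A)|\rangle\to0$.

Consider any subsequential limit in distribution of the law of $S_A$ given $A$. Using countable dense sets of $f$ and $O$, we see that this limiting law is almost surely invariant under $S\mapsto OSO^T$. By (1), it is also invariant under $S\mapsto\Delta'S\Delta'$ for every diagonal unitary $\Delta'$. Every unitary matrix has the form $O_1\Delta'O_2$. The law is therefore invariant under $S\mapsto U_0SU_0^T$ for all unitary $U_0$, which is the defining property of the COE. This proves the Proposition and the equivalence of (a), (b) and (c). ∎

It remains to derive the level statistics. The idea of reading a spectrum from an infinite array of matrix elements comes from the ergodic decomposition of Ref. [16]. Let $\phi_j$ be the eigenphases of $U$ and $\psi_j$ its real orthonormal eigenvectors. Then $(1-U)^{-1}=(1+iK)/2$, where

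$$K_{ab}=\sum_j\tau_j\,y_j(a)\,y_j(b),\qquad\tau_j=M^{-1}\cot(\phi_j/2),\qquad y_j=\sqrt M\,\psi_j.$$

The block $K_{AA}$ is a function of $S_A$. By (a), its limiting law is the same as when $U$ is drawn from the COE, since in that case $S_A$ is exactly COE distributed by invariance.

List the positive and the negative $\tau_j$ separately, in order of decreasing modulus, and pad with zeros. The law of $U$ is invariant under a global phase. So the mean number of $\tau_j>s$ is at most $1/(\pi s)$, and likewise for $\tau_j<-s$. In particular the sequence $\tau$ is tight in $\ell^2$.

Take a joint subsequential limit $(\tau,\nu)$ of $\tau$ and the empirical law of $(y_j(a))_j$ over the ports $a$. The terms beyond a fixed index have mean square $\sum\tau_j^2$ over pairs of ports. Hence the off-diagonal elements of $K$ at random ports converge in law to the kernel $\mathcal K(y,y')=\sum_j\tau_jy_jy_j'$, evaluated at independent samples from $\nu$. By Fatou's lemma, the map $\mathcal T:c\mapsto\sum_jc_jy_j$ is a contraction from $\ell^2$ to $L^2(\nu)$. As an operator, $\mathcal K=\mathcal T\,\mathrm{diag}(\tau)\,\mathcal T^\dagger$.

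By the law of large numbers for $U$-statistics, the sampled array determines $\mathrm{Tr}\,\mathcal K^p$ for all $p\ge2$. It thus determines the nonzero eigenvalues of $\mathcal K$, which must have the same law as for the COE. There the eigenvectors are Haar distributed, so $\nu$ is a standard Gaussian product measure and $\mathcal T$ is an isometry. The eigenvalues of $\mathcal K$ are consequently distributed as $1/(\pi x)$, with $x$ running over $\mathrm{Sine}_1$.

The mean number of these eigenvalues above $s$ is exactly $1/(\pi s)$. By the min–max principle, their number never exceeds the number of $\tau_j>s$, whose mean is at most $1/(\pi s)$. The two counts therefore agree almost surely for all rational $s>0$, and the same holds on the negative side. Thus the limiting $\tau_j$ are the eigenvalues of $\mathcal K$, and the points $M\phi_j/2\pi$ converge to $\mathrm{Sine}_1$. This completes the proof of Theorem 2. ∎

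To summarize, for reciprocal cavities with randomly placed leads and random terminations, and for $1\ll N\ll M$, the COE has asymptotically the largest possible mean conductance. Among cavities whose mean is within a constant of this maximum, it also has the smallest fluctuations. Attaining either value forces COE scattering for every fixed number of modes and Wigner–Dyson statistics for the eigenphases. We have not shown that any particular billiard, such as the stadium, meets the criterion, and we have treated neither wide contiguous leads nor a magnetic field. We also leave open whether the finite-$N$ mean in (2) is an upper bound as $M\to\infty$, and whether the single-mode value $\langle T\rangle=1/3$ already implies the ergodic hypothesis.

---

[1] R. Blümel and U. Smilansky, Phys. Rev. Lett. **60**, 477 (1988); **64**, 241 (1990).

[2] H. U. Baranger and P. A. Mello, Phys. Rev. Lett. **73**, 142 (1994).

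[3] R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **27**, 255 (1994).

[4] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[5] K. Richter and M. Sieber, Phys. Rev. Lett. **89**, 206801 (2002). For a review see M. Novaes, arXiv:2604.13193.

[6] T. Kottos and U. Smilansky, Phys. Rev. Lett. **85**, 968 (2000).

[7] G. Tanner, J. Phys. A **34**, 8485 (2001).

[8] S. Gnutzmann and A. Altland, Phys. Rev. Lett. **93**, 194101 (2004).

[9] Z. Pluhař and H. A. Weidenmüller, arXiv:1210.0720, arXiv:1306.2463 and arXiv:1407.1148.

[10] A. Maltsev and M. Osman, arXiv:2607.02356.

[11] We use only that the eigenphases of an $M\times M$ COE matrix, multiplied by $M/2\pi$, converge to a point process of unit intensity. See R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009).

[12] F. R. K. Chung, R. L. Graham, and R. M. Wilson, Combinatorica **9**, 345 (1989).

[13] Yu. A. Neretin, Duke Math. J. **114**, 239 (2002). See also P. Bourgade, J. Najnudel, and A. Nikeghbali, arXiv:1102.2633.

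[14] H.-T. Yau and J. Yin, arXiv:2501.01718.

[15] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[16] A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001).
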